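# An elementary proof of asymptotic normality for generalized varying coefficient partially linear measurement error models under a domination condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Feng, Xu and Liang (2017, Theorem 1) state that a calibrated quasi-likelihood estimator of the parametric part of a generalized varying coefficient partially linear model is asymptotically normal. We give a short, self-contained proof. One deterministic inequality for concave criteria handles all three stages of the estimator, and the remainders are bounded by second moments. No uniform convergence rate is needed. With the conventions implicit in the original article, the proof works under its conditions whenever the covariates are bounded, for every kernel and bandwidth that it allows. For unbounded covariates we add a domination condition. A Poisson example shows that the statement is false in that case if nothing is added.

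**Keywords** Ancillary variables · Concavity · Generated covariates · Local linear smoothing · Quasi-likelihood

## 1 Introduction

In a generalized varying coefficient partially linear model, a known transformation of the mean response is linear in the covariates, and some of the coefficients are unknown functions of an index variable. Li and Liang (2008) estimated such a model in two stages. They fitted all coefficients locally, and then re-estimated the constant ones from the whole sample.

Some linear covariates may be available only through noisy surrogates and an ancillary variable. Zhou and Liang (2009) calibrated such covariates by smoothing and studied profile least squares for the identity link. Zhang et al. (2017) combined this calibration with the two-stage estimator for a general link. Their Theorem 1 gives the limiting normal law of the resulting estimator, on which their variable selection and testing procedures are built. That theorem is our only subject.

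The established route to such results passes through uniform expansions with explicit rates. Already without measurement error, Li and Liang (2008) use uniform rates for kernel averages (Mack and Silverman 1982), the convexity lemma (Pollard 1991), and Lemma A.1 of Carroll et al. (1997). Zhang et al. (2017) also use a uniform expansion of the calibration error, their Proposition 1. Their detailed proofs are in an online supplement that we have not seen, so our comparison is with their article and these predecessors.

In this article we dispense with all of those tools, by means of three observations. First, the three stages are instances of one concave maximization problem, whose score equation bounds its own Taylor remainder. This also handles kernels with unbounded support. Second, only the equations for the local levels have to be linearized, so the local slopes and the boundary need no expansion. Third, the remainders matter only on average over the sample, where second moments suffice. The only limit theorems we quote are the law of large numbers, the central limit theorem, and the $L^2$ convergence of approximate identities.

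One qualification is needed. The original conditions control the derivatives of the quasi-likelihood only at the true parameter. This suffices for bounded covariates, but Sect. 3 shows that it does not suffice in general. We therefore assume a domination condition (D), which is automatic for bounded covariates. We do not claim that (D) is the weakest possible repair. In other respects we assume less than the original.

Several ingredients are borrowed. Locating a concave maximizer by inspecting a sphere is classical (Hjort and Pollard 1993). Deterministic expansions of M-estimators were developed by Kuchibhotla (2018), whose Corollary 3.1 is the closest precedent that we know for Lemma A.1. That corollary restricts the change in curvature at every observation, which our lemma does not. Uniform consistency from second moments when $nh^2\to\infty$ goes back to Parzen (1962) and Bierens (1983). Lemma A.2(c) is the projection argument of Powell et al. (1989).

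Section 2 defines the estimator and states the theorem. Section 3 gives the counterexample. The theorem is proved in the Appendix.

## 2 Estimation for parametric components

Let $U,V$ be scalar, and let $\xi=\xi(V)\in\mathbb R^d$, $W\in\mathbb R^r$ and $X\in\mathbb R^p$. Given $(U,V,W,X)$, the response $Y$ has mean $\mu$ and variance $\sigma^2T(\mu)$, where $T>0$ and

$$g(\mu)=Z=\beta^T\xi+\theta^TW+\alpha(U)^TX,\qquad \eta=\xi(V)+e. \tag{1}$$

The error $e$ is centered, has finite covariance matrix, and is independent of $O=(Y,U,V,W,X)$. We observe $n$ independent copies of $(O,\eta)$.

Write $\gamma=(\beta^T,\theta^T)^T$, $Q=(\xi^T,W^T)^T$, $N=(Q^T,X^T)^T$ and $a^{\otimes2}=aa^T$. Define

$$\mathcal Q(x,y)=\int_y^x\frac{y-s}{\sigma^2T(s)}\,ds,\qquad q_k(x,y)=\frac{\partial^k}{\partial x^k}\mathcal Q\{g^{-1}(x),y\},\qquad \rho_k(x)=\frac{\{(g^{-1})'(x)\}^k}{\sigma^2T\{g^{-1}(x)\}}.$$

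Then $q_1(x,y)=\{y-g^{-1}(x)\}\rho_1(x)$. Hence, given $(U,V,W,X)$, the variables

$$\epsilon=q_1(Z,Y),\qquad w=-q_2(Z,Y)$$

have means $0$ and $\rho_2(Z)$.

### 2.1 Covariate calibration

Let $K,L$ be kernels, and write $K_h(\cdot)=K(\cdot/h)/h$ and $L_b(\cdot)=L(\cdot/b)/b$. The $k$th coordinate of $\hat\xi(v)$ is the intercept $c_0$ obtained by minimizing

$$\sum_{j=1}^n\{\eta_{jk}-c_0-c_1(V_j-v)\}^2L_{b_k}(V_j-v). \tag{2}$$

Let $\hat Q_j,\hat N_j$ denote $Q_j,N_j$ with $\xi(V_j)$ replaced by $\hat\xi(V_j)$. We use the following conditions.

- **(A1)** $q_2(x,y)<0$ for all real $x$ and all $y$ in the range of $Y$, and $T''$ and $g'''$ are continuous.
- **(A2)** The supports $\mathcal U,\mathcal V$ of $U,V$ are compact intervals. On them the densities $f_U,f_V$ are positive and Lipschitz, and $\alpha'',\xi''$ are bounded.
- **(A3)** $J(u)=E\{\rho_2(Z)N^{\otimes2}\mid U=u\}$ is Lipschitz and nonsingular on $\mathcal U$.
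- **(A4)** $K$ is a bounded, symmetric, Lipschitz density with $\int(1+t^4)(K+K'^2)\,dt<\infty$. The same holds for $L$.
- **(A5)** Each bandwidth $x\in\{h,b_1,\dots,b_d\}$ satisfies $nx^2\to\infty$ and $nx^4\to0$.

These follow from Conditions (C1)–(C7) of Zhang et al. (2017), read with four conventions that are implicit there:

- the error $e$ is centered;
- the model holds given $V$ and not only given $\xi(V)$;
- the supports are intervals;
- $\xi''$, which appears in their Proposition 1, exists and is bounded.

Only (A4) needs comment. Their (C6) gives a bounded $K$ with four moments and bounded $K''$. Since $0\le K(t)+sK'(t)+s^2\|K''\|_\infty/2$ for all $s$, we get Glaeser's inequality $K'^2\le2\|K''\|_\infty K$, and (A4) follows.

The additional condition is the following, where $m=1+|N|$.

- **(D)** For each $c>0$, both $E(M^2\mid U)$ and $E(M^2\mid V)$ are bounded, where
$$M=1+\max_{k=1,2,3}\ \sup_{|x|\le cm}m^k|q_k(Z+x,Y)|.$$

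If $W$ and $X$ are bounded, (D) holds automatically. Indeed, each $q_k$ is affine in $y$ with coefficients continuous in $x$, so $M\le C(1+|Y|)$, and $\mu^2+\sigma^2T(\mu)$ is bounded. In logistic regression $|q_k|\le1$, so bounded conditional sixth moments of $N$ suffice. In Poisson regression, bounded conditional exponential moments of every order suffice.

### 2.2 Quasi-likelihood-based estimation

For $u\in\mathcal U$, maximize

$$\sum_{j=1}^n\mathcal Q\big[g^{-1}\{\tilde\gamma^T\hat Q_j+a_0^TX_j+a_1^TX_j(U_j-u)\},Y_j\big]K_h(U_j-u) \tag{3}$$

over $(\tilde\gamma,a_0,a_1)$. Call the first two blocks of the maximizer $\hat\gamma_*(u)$ and $\hat\alpha_*(u)$. The final estimator $\hat\gamma=(\hat\beta^T,\hat\theta^T)^T$ maximizes

$$\sum_{j=1}^n\mathcal Q\big[g^{-1}\{\tilde\gamma^T\hat Q_j+\hat\alpha_*(U_j)^TX_j\},Y_j\big] \tag{4}$$

over $\tilde\gamma$. With $0$ denoting the zero row of length $d+r$, put

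$$\Sigma=E\{\rho_2(Z)Q^{\otimes2}\},\qquad B(u)=E\{\rho_2(Z)Q\,(0,X^T)\mid U=u\}J(u)^{-1},$$

$$R=Q-B(U)N,\qquad \Gamma=R\epsilon,\qquad \Lambda=-E\{\rho_2(Z)R\mid V\}\,\beta^Te .$$

**Theorem 1** *Assume model (1), Conditions (A1)–(A5), and (D), the last being automatic when $W$ and $X$ are bounded. With probability tending to one, problems (2)–(4) have unique solutions for all $u\in\mathcal U$ and $v\in\mathcal V$. Moreover,*

$$\sqrt n(\hat\gamma-\gamma)=\Sigma^{-1}\frac1{\sqrt n}\sum_{j=1}^n(\Gamma_j+\Lambda_j)+o_P(1)\ \xrightarrow{\mathcal L}\ \mathcal N\big(0,\ \Sigma^{-1}E(\Gamma^{\otimes2})\Sigma^{-1}+\Sigma^{-1}E(\Lambda^{\otimes2})\Sigma^{-1}\big).$$

*Remark 1* This is the covariance matrix of Zhang et al. (2017). Their $\kappa_k(u)$ and $\iota_k(u,v)$ are the entries corresponding to $X_k$ of $J(u)^{-1}N$ and $J(u)^{-1}E\{\rho_2(Z)N\mid U=u,V=v\}$. The index $k$ must be counted within the $X$ block, which Li and Liang (2008) list first. Thus

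$$\sum_k\kappa_k(u)E\{\rho_2(Z)QX_k\mid U=u\}=B(u)N,\qquad \sum_kx_k(v)=E\{\rho_2(Z)B(U)N\mid V=v\}$$

in their notation, and their $\Gamma(U),\Lambda(V)$ are our $\Gamma,\Lambda$.

*Remark 2* Theorem 1 does not need a joint density for $(U,V)$, bandwidths of a common order, or the logarithmic factor in (C7).

## 3 An example with unbounded covariates

**Proposition 1** *There is a Poisson model satisfying (A1)–(A3), and also (C1)–(C5) of Zhang et al. (2017), in which the normal limit of Theorem 1 fails for all kernels and bandwidths satisfying (A4) and (A5).*

*Proof* Take independent variables $U,V$ uniform on $[0,1]$, $X$ Bernoulli$(1/2)$, $e$ standard normal, and $S$ with $\Pr(S>s)=1/s$ for $s\ge1$. Set

$$\xi(V)=V,\quad W=(1-X)(\log S,\,S)^T,\quad \beta=0,\quad\theta=(-3,0)^T,\quad\alpha\equiv0,$$

and let $Y$ be Poisson with mean $\exp(Z)$.

Here $\epsilon=Y-\exp(Z)$ has all moments, $w=\rho_2(Z)=\exp(Z)\le1$, and $m^3\exp(Z)$ is bounded. The conditional means of $\epsilon^kN^{\otimes2}$ and $w^kN^{\otimes2}$, $k=1,2$, given $U$, $V$ or both, are therefore finite. They are free of $U$ and polynomial in $V$. The coordinates of $N$ are linearly independent, so $J$ is nonsingular. This verifies (C5) and (A3), and the other conditions are immediate.

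The definition of $B$ gives $E\{\rho_2(Z)RQ^T\}=\Sigma$, which is nonsingular. Hence $E\Gamma^{\otimes2}=E\{\rho_2(Z)R^{\otimes2}\}$ is nonsingular too. If the normal limit held, the event

$$|\hat\beta|\le1,\qquad\hat\theta_1\ge-4,\qquad\hat\theta_2\ge n^{-1/2} \tag{5}$$

would have a positive limiting probability. The score equation of (4) for $\theta_2$ is

$$\sum_{j:X_j=0}S_jY_j=\sum_{j:X_j=0}S_j^{1+\hat\theta_1}\exp\{\hat\beta\hat\xi(V_j)+\hat\theta_2S_j\}.$$

With probability tending to one, $S_*=\max\{S_j:X_j=0\}\ge n^{3/4}$ and $\max_j|\hat\xi(V_j)|\le2$. The second fact is the uniform consistency in Step 1 of the proof of Theorem 1, which does not need (D). On (5) the right side is then at least $S_*^{-3}\exp(S_*^{1/3}-2)$, which exceeds $n^2$ for large $n$. The left side is nonnegative with mean at most $n$, a contradiction. ∎

In this example the bounds in (D) hold for $c=0$. What fails is domination near the true parameter.

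## Appendix: Proof of Theorem 1

Throughout, $C$ denotes a constant that may change from line to line. We omit the observation index inside sums.

### A.1 A deterministic inequality

**Lemma A.1** *Let $\mathbb Pa=\sum_j\pi_ja_j$ be a finite sum with weights $\pi_j\ge0$. Let $\ell_j\in C^3(\mathbb R)$ satisfy $\ell_j''<0$, and put $\epsilon_j=\ell_j'(0)$ and $w_j=-\ell_j''(0)$. Fix $c,A\ge1$. Suppose that vectors $D_j,\hat D_j$ and numbers $z_j$, $M_j$, $m_j>0$, $\omega_j\ge1$, $\lambda_j\in[0,c-1]$ satisfy*

1. *$m^k|\ell^{(k)}(x)|\le M$ for $|x|\le cm$ and $k=1,2,3$;*
2. *$|D|\le m\omega$ and $|z|+|\hat D-D|\le m\lambda$;*
3. *$\mathbb P(M\omega^2)\le A$ and $\mathbb P(wD^{\otimes2}/\omega)\ge I/A$.*

*There is $C=C(c,A)$ with the following property. If*

$$|\mathbb P(\epsilon D)|+\{\mathbb P(M\lambda^2)\}^{1/2}\le\varrho\le1/C,$$

*then $s\mapsto\mathbb P\ell(z+s^T\hat D)$ has a unique maximizer $\hat s$, and $|\hat s|\le C\varrho$. If also $H,\hat H$ are the subvectors of $D,\hat D$ in a fixed set of coordinates, and $|H|\le m$, then*

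$$\big|\mathbb P(wHD^T)\hat s-\mathbb P(\epsilon\hat H-wzH)\big|\le C\varrho^2. \tag{A.1}$$

*Proof* Replacing $\ell(x)$ by $\ell(mx)$ and dividing $z,D,\hat D$ by $m$, we may take $m=1$. Then $|\hat D|\le c\omega$ and $|\hat H|\le c$. The Cauchy–Schwarz inequality gives $\mathbb P(M\lambda\omega)\le C\varrho$.

Put $x=s^T\hat D$ and $\phi=\ell'(z)-\ell'(z+x)$. Concavity gives $x\phi\ge0$. If $|x|\le1$, the bound on $\ell'''$ gives $|\phi-wx|\le M|x|(\lambda+|x|)$. If $|x|>1$, then $|\phi|\le x\phi$ and $w\le M|x|$. So for every $x$,

$$x\phi\ge wx^2-Mx^2(\lambda+|x|),\qquad|\phi-wx|\le x\phi+M|x|(\lambda+|x|). \tag{A.2}$$

The gradient $\Psi$ of the criterion satisfies

$$s^T\Psi(s)=s^T\Psi(0)-\mathbb P(x\phi),\qquad|\Psi(0)|\le|\mathbb P(\epsilon D)|+2\mathbb P(M\lambda\omega)\le C\varrho. \tag{A.3}$$

Since $|x^2-(s^TD)^2|\le C|s|^2\lambda\omega$, the first inequality in (A.2) yields

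$$\mathbb P(x\phi)\ge\mathbb P(x\phi/\omega)\ge|s|^2(1/A-C\varrho-C|s|).$$

This is at least $|s|^2/(2A)$ when $\varrho$ and $|s|$ are at most some $\varrho_0(c,A)$. In particular, the $\hat D_j$ with $\pi_j>0$ span the space, so the criterion is strictly concave. By (A.3), $s^T\Psi(s)<0$ for $C\varrho<|s|\le\varrho_0$, a nonempty range when $\varrho$ is small. By concavity, the criterion then decreases along every ray beyond radius $C\varrho$. This proves the first assertion.

Now take $s=\hat s$. Since $\Psi(\hat s)=0$, (A.3) gives $\mathbb P(x\phi)\le C\varrho^2$. The second inequality in (A.2), together with $|\ell'(z)-\epsilon+wz|\le M\lambda^2$, therefore gives

$$\mathbb P|\ell'(z+x)-\epsilon+w(z+x)|\le C\varrho^2 .$$

As $\mathbb P\{\ell'(z+x)\hat H\}=0$, it follows that $|\mathbb P\{\epsilon\hat H-w(z+x)\hat H\}|\le C\varrho^2$. Replacing $w(z+x)\hat H$ by $w(z+\hat s^TD)H$ costs at most $C\,\mathbb P\{M\lambda(\lambda+\omega|\hat s|)\}\le C\varrho^2$. ∎

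### A.2 Kernel averages

Write $f=f_U$, $t_j=(U_j-u)/h$, $\omega=(1+t^2)^{1/2}$, and

$$\mathbb P_na=\frac1n\sum_ja_j,\qquad\mathbb P_ua=\frac1n\sum_jK_h(U_j-u)a_j,\qquad\nu^2=\max_{x\in\{h,b_1,\dots,b_d\}}\Big(x^2+\frac1{nx}\Big).$$

Condition (A5) says exactly that $\nu^2=o(n^{-1/2})$.

Call an array $\zeta_1,\dots,\zeta_n$ *small* if there are events $\Omega_n$ with $\Pr(\Omega_n)\to1$ such that

$$E(1_{\Omega_n}|\zeta_i|^2\mid O_i)\le CM_i\nu^2\quad\text{for all }i.$$

Sums of small arrays are small. By Markov's inequality, a small array satisfies $\mathbb P_n(M|\zeta|^2)=O_P(\nu^2)$.

In the next two lemmas, $O$ may be enlarged by further coordinates, and $M$ may be replaced by any larger function of $O$ with $E(M^2\mid U)$ bounded. The proofs are unchanged.

**Lemma A.2** *Let $a=a(O)$ satisfy $|a|\le CM$, and put $\bar a(u)=E(a\mid U=u)$.*

*(a) Let $\varphi\in C^1(\mathbb R)$ satisfy $|\varphi|+|\varphi'|\le C\omega^2$, and put $F(u)=\mathbb P_u\{a\varphi(t)\}-E\mathbb P_u\{a\varphi(t)\}$. Then $\sup_{\mathcal U}|F|=o_P(1)$, and the array $F(U_i)$ is small.*

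*(b) If $f\bar a$ is Lipschitz and $\zeta$ is small, then*

$$\frac1n\sum_iM_i|\zeta_i|\big\{|\mathbb P_{U_i}a-(f\bar a)(U_i)|+|\mathbb P_{U_i}(at)|\big\}=O_P(\nu^2).$$

*(c) If $\psi=\psi(O)$ satisfies $|\psi|\le CM$ and $E(\psi\mid U)=0$, then*

$$\frac1n\sum_i\frac{a_i}{f(U_i)}\mathbb P_{U_i}\psi=\mathbb P_n\{\bar a(U)\psi\}+o_P(n^{-1/2}).$$

*Proof* We may work entry by entry.

(a) By (A4), $K\varphi$ and its derivative are square integrable. The variance formula for an average thus gives $E\{F(u)^2+h^2F'(u)^2\}\le C/(nh)$. By the fundamental theorem of calculus,

$$\sup_{\mathcal U}F^2\le\frac1{|\mathcal U|}\int_{\mathcal U}F^2+2\int_{\mathcal U}|FF'|\le\frac Ch\int_{\mathcal U}(F^2+h^2F'^2).$$

The right side has mean at most $C/(nh^2)\to0$.

Given $O_i$, the terms of $F(U_i)$ with $j\ne i$ are independent and centered, with total variance at most $C/(nh)$. The remaining term is at most $CM_i/(nh)$. Its square is at most $CM_i/(nh)$ on the event $\max_jM_j\le nh$, which fails with probability at most $EM^2/(nh^2)\to0$.

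(b) The centered parts of the two averages are small by (a). They contribute $O_P(\nu^2)$ by the Cauchy–Schwarz inequality.

For the means, put $\tau(u)=\int K(t)\,\omega\,1\{u+ht\notin\mathcal U\}\,dt$. Integrating first in $u$ gives $\int_{\mathcal U}\tau\le Ch$. Since $\int K=1$, $\int tK=0$ and $f\bar a$ is Lipschitz,

$$|E\mathbb P_ua-(f\bar a)(u)|+|E\mathbb P_u(at)|\le C\{h+\tau(u)\}.$$

Conditioning on $O_i$ now gives

$$E\big[1_{\Omega_n}M_i|\zeta_i|\{h+\tau(U_i)\}\big]\le C\nu E\big[M^{3/2}\{h+\tau(U)\}\big]\le C\nu h\le C\nu^2 .$$

(c) Extend $\bar a$ by zero outside $\mathcal U$, and let $\bar a_h=K_h*\bar a$. The left side is a double sum whose diagonal is $O_P\{1/(nh)\}$. For $i\ne j$, the variable

$$\Xi_{ij}=\{a_if(U_i)^{-1}K_h(U_j-U_i)-\bar a_h(U_j)\}\psi_j$$

has mean zero given $O_i$ and also given $O_j$, and $E\Xi_{ij}^2\le C/h$. So $\Xi_{ij}$ and $\Xi_{kl}$ are uncorrelated unless $\{i,j\}=\{k,l\}$. Hence $n^{-2}\sum_{i\ne j}\Xi_{ij}$ has second moment at most $C/(n^2h)=o(1/n)$.

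What remains is $(1-1/n)\mathbb P_n\{\bar a_h(U)\psi\}$. Its difference from $\mathbb P_n\{\bar a(U)\psi\}$ is centered and has variance $o(1/n)$, because $\bar a_h\to\bar a$ in $L^2(\mathbb R)$. ∎

### A.3 The local fit

Put $\Delta_j=\hat\xi(V_j)-\xi(V_j)$ and $D=(N^T,tX^T)^T$. Let

$$G=\epsilon\begin{pmatrix}I_d\\0\end{pmatrix}-wN\beta^T,\qquad\text{so that}\quad|G|\le CM\quad\text{and}\quad\epsilon\hat N-wN\beta^T\Delta=\epsilon N+G\Delta .$$

Define the error of the local levels and its proposed bound by

$$\delta(u)=\begin{pmatrix}\hat\gamma_*(u)-\gamma\\ \hat\alpha_*(u)-\alpha(u)\end{pmatrix},\qquad\varrho(u)=|\mathbb P_u(\epsilon D)|+h+\{\mathbb P_u(M|\Delta|^2)\}^{1/2}.$$

**Lemma A.3** *Suppose that, for some events $\Omega_n$ with $\Pr(\Omega_n)\to1$,*

$$\max_j|\Delta_j|=o_P(1),\qquad\max_jE(1_{\Omega_n}|\Delta_j|^2\mid O_1,\dots,O_n)\le C\nu^2. \tag{A.4}$$

*With probability tending to one, for all $u\in\mathcal U$, (3) has a unique maximizer and $|\delta(u)|\le C\varrho(u)$. Also $\sup_{\mathcal U}|\delta|=o_P(1)$, and the array $\delta(U_i)$ is small.*

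*Let $a=a(O)$ be a matrix with $|a|\le CM$. If $\bar a$ is Lipschitz, or if $\Delta\equiv0$, then*

$$\mathbb P_n\{a\,\delta(U)\}=\mathbb P_n\{\bar a(U)J(U)^{-1}(\epsilon N+G\Delta)\}+o_P(n^{-1/2}). \tag{A.5}$$

*Proof* Let $s$ be the deviation of $(\tilde\gamma,a_0,ha_1)$ from $(\gamma,\alpha(u),h\alpha'(u))$. Then (3) equals $n\mathbb P_u\ell(z+s^T\hat D)$, where

$$\ell_j(x)=\mathcal Q\{g^{-1}(Z_j+x),Y_j\},\qquad\hat D=(\hat N^T,tX^T)^T,$$

$$z_j=\beta^T\Delta_j+\{\alpha(u)+\alpha'(u)(U_j-u)-\alpha(U_j)\}^TX_j .$$

We have $|z-\beta^T\Delta|\le Cmh^2t^2$ and $h|t|\le|\mathcal U|$. So hypothesis 2 of Lemma A.1 holds with $\lambda=C_0(|\Delta|+h|t|)$, where $C_0\ge1$ depends only on $\beta$, $\alpha$ and $\mathcal U$. Fix $c=1+C_0(1+|\mathcal U|)$ in (D). Then hypothesis 1 holds, and $\lambda\le c-1$ whenever $\max_j|\Delta_j|\le1$.

By Lemma A.2(a), it suffices to check hypothesis 3 for the expectations, uniformly in $u$. Clearly $E\mathbb P_u(M\omega^2)\le C$. Write $s^TD=(s_0+ts_1)^TN$, padding the slope block $s_1$ with zeros. Since $fJ$ is uniformly positive definite,

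$$E\mathbb P_u\{w(s^TD)^2/\omega\}\ge\frac1C\int_{\{t:\,u+ht\in\mathcal U\}}\frac{K(t)}\omega|s_0+ts_1|^2\,dt\ge\frac{|s|^2}C.$$

For the last step, fix $t_0$ with $\int_0^{t_0}K>0$. For small $h$ the domain contains $[0,t_0]$ or $[-t_0,0]$, and the integral over either interval is a positive definite form in $s$. Thus, for a fixed $A$, hypothesis 3 holds for all $u$ on an event that depends only on $O_1,\dots,O_n$ and has probability tending to one.

On this event, (A.4) shows that the last term of $\varrho$ is uniformly $o_P(1)$ and is small at the points $U_i$. The same holds for the first term by Lemma A.2(a), since $E(\epsilon N\mid U)=0$. Hence $\sup\varrho=o_P(1)$ and the array $\varrho(U_i)$ is small. As $\mathbb P_u(M\lambda^2)\le C\varrho(u)^2$, Lemma A.1 gives all the assertions except (A.5).

Now use (A.1) with $H=N$. Replacing $z$ by $\beta^T\Delta$ there costs at most $Ch^2\mathbb P_u(Mt^2)\le C\varrho^2$. Since $|\hat s|\le C\varrho$, we obtain, at every $u$,

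$$\big|fJ\delta-\mathbb P_u(\epsilon N+G\Delta)\big|\le C\varrho\,\big\{\varrho+|\mathbb P_u(wN^{\otimes2})-fJ|+|\mathbb P_u(twNX^T)|\big\}.$$

By Lemma A.2(b), the right side at $u=U_i$, multiplied by $M_i$ and averaged over $i$, is $O_P(\nu^2)$. With $a^*=aJ(U)^{-1}$, therefore,

$$\mathbb P_n\{a\,\delta(U)\}=\frac1n\sum_i\frac{a_i^*}{f(U_i)}\mathbb P_{U_i}(\epsilon N)+\frac1n\sum_j\mathbb P_{U_j}\Big\{\frac{a^*}{f(U)}\Big\}G_j\Delta_j+O_P(\nu^2).$$

In the second term we exchanged the two sums, using the symmetry of $K$.

By Lemma A.2(c), the first term is $\mathbb P_n\{\bar a(U)J(U)^{-1}\epsilon N\}+o_P(n^{-1/2})$. The second vanishes if $\Delta\equiv0$. Otherwise $\bar aJ^{-1}$ is Lipschitz and $\Delta$ is small, so by Lemma A.2(b) it equals $\mathbb P_n\{\bar a(U)J(U)^{-1}G\Delta\}+O_P(\nu^2)$. ∎

### A.4 Completion of the proof

*Step 1: calibration.* Problem (2) is the special case of (3) with no parametric part, $N=X=1$ and $\ell_j(x)=-(e_{jk}-x)^2/2$, and with $(V,\xi_k,L,b_k)$ in place of $(U,\alpha,K,h)$. In this case $\epsilon=e_k$ and $w=J=1$. No covariate is estimated, so (A.4) is trivial.

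Apply Lemma A.3 to this problem for each $k$, with $e$ adjoined to $O$ and with envelope $C(M+|e|)$. It gives existence and uniqueness in (2), and $\max_j|\Delta_j|=o_P(1)$. For these conclusions the envelope $C(1+|e|)$ would do, so they do not need (D). The lemma also gives

$$\mathbb P_n(a\Delta)=\mathbb P_n\{E(a\mid V)e\}+o_P(n^{-1/2})\qquad\text{whenever }|a(O)|\le CM. \tag{A.6}$$

Let $\mathbb P_v$ and $t$ refer for the moment to $(V,L,b_k)$. By Lemmas A.3 and A.2(a), with probability tending to one,

$$|\Delta_{ik}|\le C\big[b_k+|\mathbb P_{V_i}\{e_k(1,t)^T\}|\big]\quad\text{for all }i,\qquad\sup_v\mathbb P_v\omega^2\le C .$$

Return to the original $O_j$, which are independent of the errors. Given $O_1,\dots,O_n$, the average $\mathbb P_{V_i}\{e_k(1,t)^T\}$ has second moment at most $C(nb_k)^{-1}\mathbb P_{V_i}\omega^2$. This proves (A.4), so Lemma A.3 applies to (3) itself.

*Step 2: the global fit.* Apply Lemma A.1 to (4), with $\mathbb P=\mathbb P_n$, $D=H=Q$, $\hat D=\hat Q$, $\omega=1$ and

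$$z=\beta^T\Delta+(0,X^T)\delta(U),\qquad\lambda=C(|\Delta|+|\delta(U)|).$$

The array $\lambda$ is small, and $\max_j\lambda_j=o_P(1)$. Also $\mathbb P_n(\epsilon Q)=O_P(n^{-1/2})$, so we may take $\varrho=O_P(\nu)$. The matrix $\Sigma$ is positive definite by (A3). Hypothesis 3 therefore holds with probability tending to one, by the law of large numbers.

Thus, with probability tending to one, $\hat\gamma$ exists and is unique. If $\Pi$ is the coordinate projection with $\Pi N=Q$, then (A.1) reads

$$\mathbb P_n(wQ^{\otimes2})(\hat\gamma-\gamma)=\mathbb P_n\{\Pi(\epsilon N+G\Delta)\}-\mathbb P_n\{wQ\,(0,X^T)\delta(U)\}+O_P(\nu^2).$$

*Step 3: substitution.* Take $a=wQ\,(0,X^T)$ in (A.5). The nonzero entries of $\bar a$ are entries of $J$, so $\bar a$ is Lipschitz, and $\bar aJ^{-1}=B$. The right side above becomes

$$\mathbb P_n\big[\{\Pi-B(U)\}(\epsilon N+G\Delta)\big]+o_P(n^{-1/2}).$$

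Here $\{\Pi-B(U)\}\epsilon N=\Gamma$. The conditional means of $\epsilon$ and $w$ give

$$E\big[\{\Pi-B(U)\}G\mid V\big]=-E\{\rho_2(Z)R\mid V\}\beta^T .$$

Applying (A.6) with $a=\{\Pi-B(U)\}G$, we conclude that

$$\{\Sigma+o_P(1)\}(\hat\gamma-\gamma)=\mathbb P_n(\Gamma+\Lambda)+o_P(n^{-1/2}).$$

Both $\Gamma$ and $\Lambda$ are centered, with $|\Gamma|\le CM$ and $|\Lambda|\le C|e|$. They are uncorrelated, because $e$ is centered and independent of $O$. The central limit theorem completes the proof. ∎
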